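# Polarity of Subspaces and Polarity of Convex Sets: A Pták Space Which Is Not Hypercomplete

Claude

*Autonomous unpublished manuscript*

A separable real Banach space is given a locally convex topology, compatible with its duality, for which the Krein–Šmulian theorem is true for the vector subspaces of the dual and false for a bounded absolutely convex set. Thus a $B$-complete (Pták) space need not be hypercomplete. The proof uses no axiom beyond ZFC; the topology is not a Mackey topology. For Banach spaces whose dual is separable and does not contain $\ell_1$, and for the compatible topologies under which norm null sequences of functionals are equicontinuous, these completeness properties are shown to depend on a single subspace of the third dual. Consequences are drawn for the continuity of polarity, the Fenchel conjugacy and the closed graph theorem for convex multifunctions.

---

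Many theorems of linear duality remain true when subspaces are replaced by convex sets. The continuity of the orthogonality relation is one of them. Let $Y$ be a locally convex space with dual $X$, and let $Q(w)$ be closed convex cones of $Y$ depending on a parameter. Contesse and Penot [3, Theorem 2.2] proved that

$$\Big(\liminf_{w\to\omega}Q(w)\Big)^\circ=\overline{\rm co}\,\Big(c\text{-}\limsup_{w\to\omega}Q(w)^\circ\Big),\tag{1}$$

where $c$ is weak\* convergence within equicontinuous sets. Two structures occur on the right of (1): the limit is taken for $c$ and the closure for the weak\* topology. When $Y$ is a Fréchet space, the Krein–Šmulian theorem removes this discrepancy and gives

$$\Big(\liminf_{w\to\omega}Q(w)\Big)^\circ={\rm co}_c\Big(c\text{-}\limsup_{w\to\omega}Q(w)^\circ\Big),\tag{2}$$

where ${\rm co}_c(S)$ is the smallest $c$-closed convex set containing $S$. In general, (2) holds for subspaces exactly when $Y$ is $B$-complete in the sense of Pták [12] (Proposition 1.2). One is led to ask whether the linear case implies the convex one.

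The question belongs to a classical chain of implications:

$$\text{Krein–Šmulian property}\ \Rightarrow\ \text{hypercomplete}\ \Rightarrow\ B\text{-complete}\ \Rightarrow\ B_r\text{-complete}.$$

These properties require a $c$-closed subset of $X$ to be weak\* closed when it is, respectively, convex, absolutely convex, a subspace, or a weak\* dense subspace. An example of Shavgulidze [17] shows that the first implication cannot be reversed, so that lack of symmetry is an obstacle. Valdivia [19] showed that the last one cannot be reversed. The remaining question is whether subspaces account for all symmetric convex sets. It goes back to Kelley's introduction of hypercomplete spaces in 1958 [7], and we know of no published answer.

Our main result, Theorem 3.1, answers it in the negative, without any additional set-theoretic hypothesis. The example is the predual of Gowers' tree space [6] with a topology between the weak and the norm topologies. Its product with any separable reflexive Banach space is $B$-complete, yet none of its infinite-dimensional Hausdorff quotients is hypercomplete. On its dual, the Fenchel–Moreau theorem holds for $c$-lower semicontinuous functions which are nonnegative quadratic forms or finite convex functions, and it fails for the indicator function of a bounded absolutely convex set.

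The proof attaches to each weakly Cauchy sequence of $X$ its *defect*, the difference between its limit in $X^{**}$ and its weak\* limit in $X$. One may prescribe the vector space of the defects of equicontinuous sequences. A suitable convex set has only one direction of defect, so hypercompleteness requires every direction. A subspace which is not quasi-reflexive has a continuum of independent directions, and some of them can be left out.

The decomposition of $X^{**}$ used here is Dixmier's [4], and the passage to sequences rests on theorems of Rosenthal [15] and of Odell and Rosenthal [10]. The relevance of quasi-reflexivity to weak\* closedness is well known (see [5, 11]). The transfinite selection in Section 3 is of the classical Bernstein type. For the continuity of polarity when $Y$ carries a norm topology, which is not our subject, see [2, 13].

Section 1 fixes the terminology. Defects are studied in Section 2 and the example is built in Section 3. Section 4 contains the applications.

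## 1. Closedness and the Polarity Formula

All vector spaces are real, and locally convex spaces (lcs) are Hausdorff. A *disc* is an absolutely convex set. Let $(Y,\tau)$ be a lcs with dual $X$, let $\sigma=\sigma(X,Y)$, and let $\mathscr K$ be the family of $\sigma$-closed equicontinuous discs of $X$. The members of $\mathscr K$ are $\sigma$-compact. The polar of $S\subset Y$ is $S^\circ=\{x\in X:\langle x,y\rangle\le1\ \forall y\in S\}$, and similarly for subsets of $X$.

A set $A\subset X$ is *$c$-closed* if $A\cap K$ is $\sigma$-closed for each $K\in\mathscr K$. By [3, Lemma 1.6] this is closedness for the convergence $c$ associated with $\mathscr K$. Intersections, translates and nonzero multiples of $c$-closed sets are $c$-closed.

**1.1. Definition.** The space $(Y,\tau)$ is *$B$-complete* if every $c$-closed vector subspace of $X$ is $\sigma$-closed. It is *hypercomplete* if every $c$-closed disc is $\sigma$-closed. It has the *Krein–Šmulian property* if every $c$-closed convex set is $\sigma$-closed.

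Kelley [7] defines hypercompleteness as completeness of the set of discs of $Y$ for the Hausdorff uniformity, and proves that this is equivalent to the condition above. We also recall that $(Y,\tau)$ is complete iff every linear form on $X$ with $c$-closed kernel belongs to $Y$ [8, §21.9].

Let $W$ be a subset of a topological space and let $\omega$ be a point of its closure. For a multifunction $Q:W\to Y$, a point $y$ belongs to $\liminf_{w\to\omega}Q(w)$ if each neighborhood of $y$ meets $Q(w)$ for all $w\in W$ near $\omega$. For $P:W\to X$, the set $c\text{-}\limsup_{w\to\omega}P(w)$ consists of the $\sigma$-limits of nets $x_i\in P(w_i)\cap K$, where $w_i\to\omega$ and $K\in\mathscr K$ is fixed. Directed sets of parameters are included by adding a point at infinity. With these definitions, (1) holds whenever the values of $Q$ are closed convex cones.

**1.2. Proposition.** *Formula (2) holds for all multifunctions $Q$ whose values are closed vector subspaces of $Y$ iff $(Y,\tau)$ is $B$-complete.*

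*Proof.* For such a $Q$, the set $S=c\text{-}\limsup Q(w)^\circ$ contains $0$ and satisfies $tS=S$ for $t\ne0$. The same is then true of ${\rm co}_c(S)$, which is therefore a vector subspace. If $Y$ is $B$-complete, this subspace is $\sigma$-closed, and (2) follows from (1).

Conversely, let $L$ be a $c$-closed subspace of $X$. Let $W$ be the directed set of its finite-dimensional subspaces, and put $Q(w)=w^\circ$. Then $\liminf Q(w)=\bigcap_wQ(w)=L^\circ$ and $c\text{-}\limsup Q(w)^\circ=L$. Hence (2) gives $L^{\circ\circ}=L$. ∎

## 2. The Defect Space of a Topology

From now on $Y$ is a Banach space and $X=Y^*$. We assume:

(S) *$X$ is separable and contains no isomorphic copy of $\ell_1$.*

Then $Y$ is separable, so $\sigma$ is metrizable on bounded sets. Regard $Y$ as a subspace of $X^*$, and let $Y^\perp$ be its annihilator in $X^{**}$. Restriction to $Y$ is a projection $\pi:X^{**}\to X$. Putting $\delta=I-\pi$, we obtain

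$$X^{**}=X\oplus Y^\perp,\qquad z=\pi z+\delta z .$$

We write $x_n\rightsquigarrow z$ when a sequence $(x_n)$ of $X$ converges to $z\in X^{**}$ for $\sigma(X^{**},X^*)$. Such a sequence is bounded and $\sigma$-converges to $\pi z$. Its *defect* is $\delta z$.

For a norm closed subspace $L$ of $X$, we identify $L^{**}$ with a subspace of $X^{**}$ and set

$$\Delta(L)=\delta(L^{**}).$$

Since $L^{**}\cap X=L$, the vector space $\Delta(L)$ is isomorphic to $L^{**}/L$. Recall that $L$ is *quasi-reflexive* if this space is finite-dimensional. Note that $\Delta(X)=Y^\perp$.

We use three known consequences of (S).

(F1) Every bounded sequence of $X$ has a subsequence $x_n\rightsquigarrow z$ for some $z\in X^{**}$ [15].

(F2) If $L$ is a norm closed subspace of $X$ and $z\in L^{**}$, there are $x_n\in L$ with $\|x_n\|\le\|z\|$ and $x_n\rightsquigarrow z$ [10].

(F3) A convex set $A\subset X$ is $\sigma$-closed iff $a_n\in A$ and $a_n\rightsquigarrow z$ imply $\pi z\in A$.

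The last one is the Krein–Šmulian theorem for the norm of $Y$, combined with (F1) and the metrizability of bounded sets.

**2.1. Definition.** A locally convex topology $\tau$ on $Y$ is *admissible* if its dual is $X$ and every norm null sequence of $X$ is $\tau$-equicontinuous. Its *defect space* is

$$D(\tau)=\{\delta z:\ x_n\rightsquigarrow z\text{ for some }\tau\text{-equicontinuous sequence }(x_n)\}.$$

Clearly $D(\tau)$ is a vector subspace of $Y^\perp$. In the next statement, weak\* density refers to $\sigma(X^{**},X^*)$.

**2.2. Theorem.** *Assume* (S). *Every vector subspace of $Y^\perp$ is the defect space of an admissible topology. If $\tau$ is admissible and $D=D(\tau)$, the following assertions hold.*

(a) *$(Y,\tau)$ is complete iff $D$ is weak\* dense in $Y^\perp$.*

(b) *If $D\cap\Delta(L)$ is weak\* dense in $\Delta(L)$ for every norm closed subspace $L$ of $X$, then $(Y,\tau)$ is $B$-complete. Conversely, if $(Y,\tau)$ is $B$-complete, this density holds for every $\sigma$-closed subspace $L$.*

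(c) *Let $M$ be a $\sigma$-closed subspace of $X$. If $\Delta(M)\subset D$, every $c$-closed convex subset of $M$ is $\sigma$-closed. Otherwise $M$ contains a bounded $c$-closed disc which is not $\sigma$-closed.*

*In particular, $(Y,\tau)$ is hypercomplete iff it has the Krein–Šmulian property, iff $D=Y^\perp$.*

The proof requires three lemmas. The first should be compared with (F3).

**2.3. Lemma.** *Let $\tau$ be admissible and $D=D(\tau)$. A convex set $A\subset X$ is $c$-closed iff*

$$a_n\in A,\quad a_n\rightsquigarrow z,\quad\delta z\in D\qquad\Longrightarrow\qquad\pi z\in A.\tag{3}$$

*In particular, $c$-closed convex sets are norm closed.*

*Proof.* Suppose (3) holds and let $K\in\mathscr K$. As $K$ is bounded, any $x$ in the $\sigma$-closure of $A\cap K$ is the $\sigma$-limit of a sequence $(a_n)$ of $A\cap K$. By (F1) we may suppose $a_n\rightsquigarrow z$. Then $\delta z\in D$, so $x=\pi z\in A\cap K$.

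Conversely, let $A$ be $c$-closed and let $(a_n)$, $z$ be as on the left of (3). There is an equicontinuous sequence $x_n\rightsquigarrow z'$ with $\delta z'=\delta z$. Translating it by $\pi z-\pi z'$, we may suppose $z'=z$. Then $(a_n-x_n)$ is weakly null. By Mazur's theorem there are convex combinations $a_n'$ of $(a_k)_{k\ge n}$ and $x_n'$ of $(x_k)_{k\ge n}$ with $\|a_n'-x_n'\|\to0$. Both $(x'_n)$ and $(a'_n-x'_n)$ are equicontinuous, so $(a_n')$ lies in $A\cap K$ for some $K\in\mathscr K$. Its $\sigma$-limit $\pi z$ therefore belongs to $A$. ∎

Let $B_1$ and $\ell_1^+$ be the closed unit ball and the positive cone of $\ell_1$. With a bounded sequence $(u_n)$ of $X$ we associate the operator

$$T:\ell_1\to X,\qquad Tt=\sum_nt_nu_n .$$

**2.4. Lemma.** *Suppose $u_n\rightsquigarrow z$. Every bounded sequence of $\ell_1$ has a subsequence $(t^k)$ which converges coordinatewise to some $t\in\ell_1$ and satisfies $Tt^k\rightsquigarrow Tt+sz$ for some $s\in\mathbb R$. If the sequence lies in $B_1$ or in $\ell_1^+$, so does $t$.*

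*Proof.* Choose the subsequence so that $t^k\to t$ for $\sigma(\ell_1,c_0)$ and $\sum_nt^k_n$ has a limit, which we write as $s+\sum_nt_n$. For $g\in X^*$ we have

$$g(Tt^k)=\sum_nt_n^k\big(g(u_n)-z(g)\big)+z(g)\sum_nt^k_n .$$

Since $(g(u_n)-z(g))_n\in c_0$, this tends to $g(Tt)+sz(g)$. The last assertion is clear. ∎

**2.5. Lemma.** *Let $M$ be a $\sigma$-closed subspace of $X$. Let $\xi\in\Delta(M)$ and $g\in X^*$ satisfy $\xi(g)\ne0$.*

(a) *There are $e\in M$, $y_0\in Y$ and $u_n\in M$ such that*

$$u_n\rightsquigarrow e+\xi,\qquad g(u_n)=0,\qquad g(e)\neq0,\qquad\langle u_n,y_0\rangle=1 .$$

(b) *Put $A=T(B_1)$ and $P=T(\ell_1^+)$. Then $e\notin T(\ell_1)$, while $e$ lies in the $\sigma$-closures of $A$ and $P$. Moreover $\overline A^{\,\sigma}\cap T(\ell_1)=A$.*

(c) *If $\tau$ is admissible and $\xi\notin D(\tau)$, then $A$ and $P$ are $c$-closed.*

*Proof.* (a) Each $z\in M^{**}$ vanishes on $M^\circ\subset Y$, so $\pi z\in M^{\circ\circ}=M$. Hence $\Delta(M)\subset M^{**}$. As $\xi(g)\ne0$, the form $g$ does not vanish on $M$. Choose $e\in M$ with $g(e)=-\xi(g)$, and $y_0\in Y$ with $\langle e,y_0\rangle=1$.

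By (F2) there are $v_n\in M$ with $v_n\rightsquigarrow e+\xi$. Then $g(v_n)\to0$, so the vectors $v_n'=v_n-g(v_n)g(e)^{-1}e$ of $M\cap\ker g$ have the same limit. Since $\langle v_n',y_0\rangle\to1$, we may omit finitely many terms and put $u_n=v_n'/\langle v'_n,y_0\rangle$.

(b) We have $T(\ell_1)\subset\ker g$ and $e\notin\ker g$, whereas the points $u_n\in A\cap P$ converge to $e$ for $\sigma$. By Lemma 2.4 and metrizability, every point of $\overline A^{\,\sigma}$ has the form $Tt+se$ with $t\in B_1$. If it belongs to $\ker g$, then $s=0$.

(c) Suppose $Tt^k\rightsquigarrow z$ with $\delta z\in D(\tau)$, where either all $t^k$ lie in $B_1$ or all lie in $\ell_1^+$. The sequence $(t^k)$ is bounded, because in the second case $\|t^k\|=\langle Tt^k,y_0\rangle$. Lemma 2.4 gives $z=Tt+s(e+\xi)$ with $t\in B_1$ or $t\in\ell_1^+$, respectively. Now $s\xi=\delta z\in D(\tau)$ forces $s=0$. Thus $\pi z=Tt$, and Lemma 2.3 applies. ∎

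*Proof of Theorem 2.2.* Let $D$ be a vector subspace of $Y^\perp$. Denote by $\mathscr K_D$ the family of $\sigma$-compact discs $K$ such that $x_n\in K$ and $x_n\rightsquigarrow z$ imply $\delta z\in D$. Its members are norm bounded. It contains the segments $[-x,x]$ and is stable under scalar multiples. By (F1) it is stable under sums.

Let $\tau_D$ be the topology of uniform convergence on the members of $\mathscr K_D$. By the Mackey–Arens and bipolar theorems, its dual is $X$ and its equicontinuous sets are the subsets of members of $\mathscr K_D$. Thus every equicontinuous sequence $x_n\rightsquigarrow z$ has its defect in $D$.

Now let $u_n\rightsquigarrow\xi\in D$. By Lemma 2.4, each sequence of $T(B_1)$ has a subsequence $x_k\rightsquigarrow Tt+s\xi$ with $t\in B_1$. This subsequence has $\sigma$-limit $Tt$ and defect $s\xi$. Hence $T(B_1)\in\mathscr K_D$, and $(u_n)$ is equicontinuous. The case $\xi=0$ shows that $\tau_D$ is admissible. By (F2), the general case gives $D(\tau_D)=D$.

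For the remaining assertions, let $\tau$ be any admissible topology and $D=D(\tau)$. If $M$ is a $\sigma$-closed subspace and $g\in X^*$, then

$$M\cap\ker g\ \text{ is }c\text{-closed}\iff g\text{ vanishes on }D\cap\Delta(M).\tag{4}$$

Indeed, if $a_n\in M\cap\ker g$ and $a_n\rightsquigarrow z$, then $\pi z\in M$, $\delta z\in\Delta(M)$ and $g(\pi z)=-(\delta z)(g)$. With Lemma 2.3 this gives the implication from right to left. If instead $\xi(g)\neq0$ for some $\xi\in D\cap\Delta(M)$, the sequence of Lemma 2.5(a) violates (3).

(a) A linear form with $c$-closed kernel is norm continuous. By (4) with $M=X$, these forms are exactly the $g\in X^*$ vanishing on $D$. The elements of $Y$ are exactly the $g\in X^*$ vanishing on $Y^\perp$. The two sets coincide iff $D$ is weak\* dense in $Y^\perp$.

(b) Assume the density condition, and let $L$ be a $c$-closed subspace. It is norm closed. Let $g\in X^*$ vanish on $L$. Then

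$$g(\pi z)=-(\delta z)(g)\qquad\text{for all }z\in L^{**}.$$

If $\delta z\in D$, then $\pi z\in L$ by (F2) and Lemma 2.3, so both sides are zero. Thus $g$ vanishes on $D\cap\Delta(L)$, hence on $\Delta(L)$, and therefore on $\pi(L^{**})$. The Hahn–Banach theorem yields $\pi(L^{**})\subset L$. By (F3), $L$ is $\sigma$-closed.

Conversely, let $M$ be a $\sigma$-closed subspace for which the density fails. Some $g\in X^*$ vanishes on $D\cap\Delta(M)$ but not on $\Delta(M)$. Then $M\cap\ker g$ is $c$-closed by (4), and it is not $\sigma$-closed by Lemma 2.5(a).

(c) If $\Delta(M)\subset D$, conditions (3) and (F3) coincide for convex subsets of $M$. Otherwise choose $\xi\in\Delta(M)\setminus D$ and $g\in X^*$ with $\xi(g)\ne0$, and take the disc $A$ of Lemma 2.5. The final assertion of the theorem is the case $M=X$. ∎

For convex bodies a density condition is again sufficient.

**2.6. Proposition.** *Let $\tau$ be admissible, with $D(\tau)$ norm dense in $Y^\perp$. Then every $c$-closed convex set $A\subset X$ with nonempty norm interior is $\sigma$-closed.*

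*Proof.* After a translation, $A$ contains the closed ball with center $0$ and some radius $r>0$. Let $a_n\in A$, $a_n\rightsquigarrow z$, and let $\varepsilon>0$. Choose $\xi\in D(\tau)$ with $\|\xi-\delta z\|\le\varepsilon r$. By (F2) there are $v_n\in\varepsilon A$ with $v_n\rightsquigarrow\xi-\delta z$. Then

$$A\ni\frac{a_n+v_n}{1+\varepsilon}\rightsquigarrow\frac{\pi z+\xi}{1+\varepsilon}.$$

Lemma 2.3 gives $(1+\varepsilon)^{-1}\pi z\in A$. Letting $\varepsilon\to0$ we get $\pi z\in A$, and (F3) applies. ∎

On the other hand, some defects are present in every $B$-complete admissible topology.

**2.7. Proposition.** *Let $\tau$ be admissible and $B$-complete. Every quasi-reflexive norm closed subspace $L$ of $X$ is contained in a $\sigma$-closed subspace $M$ with $\Delta(M)=\Delta(L)\subset D(\tau)$.*

*Proof.* Put $M=\pi(L^{**})$. Then $M=L+F$ for some finite-dimensional $F\subset X$, so $M$ is norm closed and $M^{**}=L^{**}+F$. Hence $\Delta(M)=\Delta(L)$ and $\pi(M^{**})=M$. By (F3), $M$ is $\sigma$-closed. By Theorem 2.2(b), $D(\tau)\cap\Delta(M)$ is dense in the finite-dimensional space $\Delta(M)$, and so equals it. ∎

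**2.8. Corollary.** *If $Y^{**}$ is separable, every $B$-complete admissible topology on $Y$ has the Krein–Šmulian property.*

*Proof.* Here (S) holds, and $X$ is a separable dual space whose own dual is separable. In such a space, by a theorem of Bellenot and Finet (see [16]), every weakly Cauchy sequence which is not weakly convergent has a subsequence whose closed span $L$ satisfies $\dim L^{**}/L=1$.

Given $\xi\in Y^\perp\setminus\{0\}$, apply this to a sequence $x_n\rightsquigarrow\xi$ provided by (F2). Then $\xi\in\Delta(L)\subset D(\tau)$ by Proposition 2.7. Hence $D(\tau)=Y^\perp$. ∎

## 3. Separation of $B$-Completeness from Hypercompleteness

The last two results suggest looking for a dual space without nonreflexive quasi-reflexive subspaces. Gowers [6] constructed an infinite-dimensional Banach space $X$ with a boundedly complete basis, not containing $\ell_1$, such that

(G) *every infinite-dimensional closed subspace of $X$ has a nonseparable dual*

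(see also [1, Introduction]). A space with a boundedly complete basis is isomorphic to the dual of the closed span $Y$ of its coordinate functionals [9, Proposition 1.b.4]. After an equivalent renorming we thus have $X=Y^*$, and (S) holds.

**3.1. Theorem.** *Let $Y$ be an infinite-dimensional Banach space whose dual $X$ satisfies* (S) *and* (G), *for instance the predual of Gowers' space. There is an admissible topology $\tau$ on $Y$ with the following properties.*

(a) *$(Y,\tau)$ is $B$-complete, and so is $(Y,\tau)\times R$ for every separable reflexive Banach space $R$.*

(b) *Every $c$-closed convex subset of $X$ with nonempty norm interior is $\sigma$-closed.*

(c) *Every infinite-dimensional $\sigma$-closed subspace of $X$ contains a bounded $c$-closed disc which is not $\sigma$-closed. Consequently neither $(Y,\tau)$ nor any of its infinite-dimensional Hausdorff quotients is hypercomplete.*

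Let $\mathfrak c$ denote the cardinal of the continuum. Recall that an infinite-dimensional Banach space has algebraic dimension at least $\mathfrak c$, and that a separable Banach space has at most $\mathfrak c$ closed subspaces.

**3.2. Lemma.** *Assume* (S). *Let $\mathscr D$ be a family of at most $\mathfrak c$ vector subspaces of $Y^\perp$, each of algebraic dimension at least $\mathfrak c$. There is a vector subspace $D$ of $Y^\perp$ such that, for every $E\in\mathscr D$, the space $D\cap E$ is norm dense in $E$ and different from $E$.*

*Proof.* We may suppose $\mathscr D$ nonempty. By (F2), $X^{**}$ has at most $\mathfrak c$ elements. So the open balls of all the normed spaces $E\in\mathscr D$ can be listed as $(S_\alpha)_{\alpha<\mathfrak c}$. Each $S_\alpha$ spans a space of dimension at least $\mathfrak c$.

Choose $\xi_\alpha,\eta_\alpha\in S_\alpha$ by transfinite recursion, taking each vector outside the linear span of those chosen before it. This is possible because fewer than $\mathfrak c$ vectors precede any given one. The resulting family is linearly independent. The span $D$ of the $\xi_\alpha$ meets every $S_\alpha$ and contains no $\eta_\alpha$. ∎

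Let $R$ be a separable reflexive space and $H=R^*$. The dual $X\times H$ of $Y\times R$ satisfies (S), since each of its bounded sequences has a weakly Cauchy subsequence. The annihilator of $Y\times R$ in $X^{**}\times H$ is $Y^\perp\times\{0\}$, which we identify with $Y^\perp$. In this way $\Delta(L)\subset Y^\perp$ is defined for every closed subspace $L$ of $X\times H$.

**3.3. Lemma.** *Assume* (S) *and* (G). *If $H$ is separable and reflexive and $L$ is a closed subspace of $X\times H$, then $\Delta(L)$ is either $\{0\}$ or of algebraic dimension at least $\mathfrak c$.*

*Proof.* Since $\Delta(L)$ is algebraically isomorphic to the Banach space $L^{**}/L$, it suffices to show that $L$ is reflexive whenever $L^{**}/L$ is finite-dimensional. In that case $L^{**}$ is separable. Hence $L^*$ is separable, and so is the dual of every closed subspace of $L$.

Give $X\times H$ the sum norm, and let $p:L\to H$ be the second projection. Suppose $p$ is not an isomorphic embedding on any closed finite-codimensional subspace of $L$. By [9, Proposition 2.c.4], there is an infinite-dimensional closed subspace $L_1\subset L$ on which $p$ has norm at most $1/2$. The first projection then embeds $L_1$ isomorphically into $X$, contrary to (G).

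Thus a closed finite-codimensional subspace of $L$ embeds into $H$, and $L$ is reflexive. ∎

*Proof of Theorem 3.1.* Let $\mathscr D$ be the family of the nonzero spaces $\Delta(L)$, where $L$ is a closed subspace of $X\times H$ and $H$ is a reflexive closed subspace of $C[0,1]$, possibly $\{0\}$. There are at most $\mathfrak c$ such pairs $(H,L)$. By Lemma 3.3 we may apply Lemma 3.2, which yields a subspace $D$. By Theorem 2.2 there is an admissible topology $\tau$ with $D(\tau)=D$.

(a) Let $R$ be separable and reflexive. By the Banach–Mazur theorem we may identify $R^*$ with a subspace $H$ of $C[0,1]$. The equicontinuous subsets of the dual of $(Y,\tau)\times R$ are the subsets of products of a $\tau$-equicontinuous set with a ball of $H$. So the product topology is admissible and its defect space is $D$. For each closed subspace $L$ of $X\times H$, the space $D\cap\Delta(L)$ is norm dense in $\Delta(L)$. Theorem 2.2(b), applied to $Y\times R$, gives the assertion.

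(b) By (G), $X$ is not reflexive, so $Y^\perp=\Delta(X)$ belongs to $\mathscr D$. Hence $D$ is norm dense in $Y^\perp$, and Proposition 2.6 applies.

(c) Let $M$ be an infinite-dimensional $\sigma$-closed subspace. By (G) it is not reflexive. Hence $\Delta(M)\in\mathscr D$, and therefore $\Delta(M)\not\subset D$. Theorem 2.2(c) provides the disc.

Finally, let $N$ be a closed subspace of infinite codimension in $(Y,\tau)$. The dual of the quotient is $M=N^\circ$, its weak\* topology is induced by $\sigma$, and its equicontinuous sets are the $\tau$-equicontinuous subsets of $M$. So the quotient is not hypercomplete. ∎

Within the class (S), the spaces on which hypercompleteness can fail in this hereditary way can be described exactly.

**3.4. Theorem.** *Under assumption* (S) *the following are equivalent.*

(a) *Every quasi-reflexive closed subspace of $X$ is reflexive.*

(b) *There is a $B$-complete admissible topology on $Y$ for which every nonreflexive $\sigma$-closed subspace of $X$ contains a $c$-closed disc which is not $\sigma$-closed.*

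*Proof.* Under (a), each nonzero $\Delta(L)$ with $L$ a closed subspace of $X$ has dimension at least $\mathfrak c$. Apply Lemma 3.2 to the family of these spaces, and then Theorem 2.2. This gives (b).

If (a) fails and $\tau$ is admissible and $B$-complete, Proposition 2.7 gives a nonreflexive $\sigma$-closed subspace $M$ with $\Delta(M)\subset D(\tau)$. By Theorem 2.2(c), every $c$-closed disc of $M$ is $\sigma$-closed. ∎

**3.5. Remark.** The topology of Theorem 3.1 is strictly weaker than the norm topology, which is the Mackey topology of the pair $(Y,X)$. In particular $(Y,\tau)$ is not barrelled. We make no assertion about the hypercompleteness of $B$-complete spaces which are Mackey or barrelled.

## 4. Applications to Polarity, Conjugacy and Convex Multifunctions

In this section $(Y,\tau)$ is the space of Theorem 3.1 and $D=D(\tau)$. We fix $\xi\in Y^\perp\setminus D$ and $g\in X^*$ with $\xi(g)\neq0$. We take $e$, $(u_n)$, $T$, $A$ and $P$ from Lemma 2.5 with $M=X$.

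**4.1. Corollary.** *Formula (2) holds in $(Y,\tau)$ for every multifunction whose values are closed subspaces. It fails for a decreasing sequence of symmetric polyhedra, and for a decreasing sequence of polyhedral cones.*

*Proof.* The first assertion follows from Proposition 1.2. Let

$$Q_n=\{y\in Y:|\langle u_k,y\rangle|\le1\text{ for }k\le n\}.$$

Then $Q_n^\circ$ is the absolutely convex hull of $u_1,\dots,u_n$. These sets lie in the $c$-closed set $A$, and each $Tt\in A$ is the norm limit of its partial sums. Hence $c\text{-}\limsup Q_n^\circ=A$, and the right side of (2) is $A$. The left side is $(\bigcap_nQ_n)^\circ$. It is $\sigma$-closed and contains every $u_k$, so it contains $e\notin A$.

The same argument applies to the cones $\{y:\langle u_k,y\rangle\le0\text{ for }k\le n\}$, with $P$ in place of $A$. ∎

A function $f:X\to\mathbb R\cup\{+\infty\}$ is called *$c$-lsc* if its sublevel sets are $c$-closed. Conjugates are taken in the duality between $X$ and $Y$. Thus a proper convex function satisfies $f=f^{**}$ iff its sublevel sets are $\sigma$-closed.

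**4.2. Theorem.** *A proper convex $c$-lsc function $f$ on $X$ satisfies $f=f^{**}$ in each of the following cases:*

(a) *the domain of $f$ has nonempty norm interior;*

(b) *the domain of $f$ is a vector subspace, on which $f$ is a nonnegative quadratic form.*

*However, the indicator function of the bounded disc $A$ is $c$-lsc and differs from its biconjugate.*

*Proof.* (a) By Lemma 2.3, $f$ is norm lower semicontinuous, hence norm continuous on the interior of its domain. Let $r>\inf f$ and choose $x_1$ with $f(x_1)<r$. Moving slightly from $x_1$ toward an interior point of the domain, we find a point of continuity at which $f<r$. So $\{f\le r\}$ has nonempty interior, and it is $\sigma$-closed by Theorem 3.1(b). The other sublevel sets are empty or are intersections of these.

(b) Let $V$ be the domain of $f$. There are a Hilbert space $H$ and a linear map $j:V\to H$ with dense range such that $f(x)=\|jx\|^2$ on $V$. It suffices to prove that the disc $U=\{f\le1\}$ is $\sigma$-closed.

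We first check that $H$ is separable. Since $U$ is norm closed and $X$ is separable, there are $g_n\in X^*$ with $U=\bigcap_n\{|g_n|\le1\}$. Then $\|jx\|=\sup_n|g_n(x)|$ on $V$. Hence there are $h_n$ in the unit ball of $H$ such that $\|h\|=\sup_n|(h_n\mid h)|$ for $h\in j(V)$, and so for all $h\in H$. The sequence $(h_n)$ is therefore total.

Next we show that the graph $\Gamma$ of $j$ is $c$-closed in the dual $X\times H$ of $(Y,\tau)\times H$. We use Lemma 2.3. Let $(x_n,jx_n)\rightsquigarrow(z,h)$ with $\delta z\in D$. Passing to convex combinations of tails, we may suppose that $jx_n\to h$ in norm. Given $\varepsilon>0$, choose $m$ with $\|jx_n-h\|\le\varepsilon$ for $n\ge m$. The $c$-closed convex set $x_m+2\varepsilon U$ contains $x_n$ for $n\ge m$, so it contains $\pi z$. Thus $\pi z\in V$ and $\|j(\pi z)-h\|\le3\varepsilon$. As $\varepsilon$ is arbitrary, $(\pi z,h)\in\Gamma$.

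By Theorem 3.1(a), $\Gamma$ is weak\* closed. Now $U$ is the projection on $X$ of $\Gamma\cap(X\times B_H)$, where the unit ball $B_H$ is weakly compact. Hence $U$ is $\sigma$-closed.

The last assertion follows from Lemma 2.5(b) and (c). ∎

We end with the closed graph theorem. In Banach spaces, Robinson [14] and Ursescu [18] extended it from linear maps to convex multifunctions. Pták's form of the theorem does not extend in this way to all $B$-complete spaces.

Let $V$ be a lcs and let $G:V\to Y$ be a multifunction with $0\in G(0)$. Put $G^{-1}(U)=\{v:G(v)\cap U\ne\emptyset\}$. We say that $G$ is *lsc at $(0,0)$* if $G^{-1}(U)$ is a neighborhood of $0$ for each $\tau$-neighborhood $U$ of $0$. It is *nearly lsc at $(0,0)$* if the closure of $G^{-1}(U)$ is always such a neighborhood.

**4.3. Proposition.** *Consider multifunctions $G$ from a lcs $V$ into $(Y,\tau)$ which have nonempty values and closed graph, and which are nearly lsc at $(0,0)$.*

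(a) *If the graph of $G$ is a vector subspace, then $G$ is lsc at $(0,0)$.*

(b) *There are a lcs $V$ and such a $G$, whose graph is a disc, which is not lsc at $(0,0)$.*

*Proof.* (a) The subspace $G(0)$ is closed, and $G$ induces a nearly continuous linear map with closed graph from $V$ into $Y/G(0)$. Hausdorff quotients of $B$-complete spaces are $B$-complete. By Pták's theorem, a nearly continuous linear map with closed graph from a lcs into a $B$-complete space is continuous (see [12] and [8, §34] for both facts). The assertion follows.

(b) Let $X_0=T(\ell_1)$ be the span of $A$, let $V=Y/X_0^\circ$, and let $q:Y\to V$ be the quotient map. Since $A$ is $c$-closed, the sets $r(K\cap A)$, with $r>0$ and $K\in\mathscr K$, are $\sigma$-compact discs. They form a directed family covering $X_0$. Give $V$ the topology of uniform convergence on these sets. Then $q$ is $\tau$-continuous, and the dual of $V$ is $X_0$ by the Mackey–Arens theorem.

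Let $C$ be the polar of $A$ in $V$, and put

$$G(v)=\{y\in Y:v-q(y)\in C\}.$$

The values of $G$ are nonempty, its graph is a closed disc, and $G^{-1}(U)=q(U)+C$.

Let $U=K^\circ$ with $K\in\mathscr K$. The polar of $q(U)+C$ in $X_0$ is contained in $K\cap\overline A^{\,\sigma}\cap X_0$, which equals $K\cap A$ by Lemma 2.5(b). By the bipolar theorem, the closure of $G^{-1}(U)$ contains the polar of $K\cap A$ in $V$, which is a neighborhood of $0$. So $G$ is nearly lsc at $(0,0)$.

Since $e\in\overline A^{\,\sigma}$, it defines a linear form on $V$ whose absolute value is at most $1$ on $C$. For $U=\{y:|\langle e,y\rangle|\le1\}$, this form is bounded by $2$ on $G^{-1}(U)$. If $G^{-1}(U)$ were a neighborhood of $0$, the form would be continuous and $e$ would belong to $X_0$. This contradicts Lemma 2.5(b). ∎
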